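\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\CVaR}{\operatorname{CVaR}}
\newcommand{\dist}{\operatorname{dist}}

\title{A Short Proof of the Exact Reformulation of\\ Joint Chance Constraints with Wasserstein Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Gu and Wang that describes a Wasserstein distributionally robust joint chance constraint, with constraint functions convex in the uncertainty, by a deterministic system. The proof constructs a solution of that system directly. Sorting the distances from the samples to the unsafe set gives the variables in the budget constraint. All other variables are read off from a subgradient of the distance to a sublevel set, taken jointly in the point and the level. The existence of subgradients is the only result quoted. The same method proves their description of the worst-case conditional value-at-risk (CVaR) approximation, with no minimax theorem and no compactness argument.
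\end{abstract}

\section{Introduction}

\subsection{Problem Setting}

A distributionally robust chance-constrained program minimizes a linear cost over $S\cap Z_D$, where $S\subseteq\R^n$ is given and
\begin{equation}\label{ZD}
Z_D:=\Big\{x\in\R^n:\ \inf_{\PP\in\mathcal P}\PP\{\xi: f_t(x,\xi)\ge0,\ \forall t\in[T]\}\ge1-\epsilon\Big\}.
\end{equation}
Here $\epsilon\in(0,1)$, the functions $f_1,\dots,f_T$ map $\R^n\times\Xi$ to $\R$, and $\mathcal P$ is a family of probability distributions on $\Xi$. We keep the assumptions of Gu and Wang \cite{GW}.

\medskip
\noindent\textbf{(A1)} Every $f_t(x,\cdot)$ is convex and continuous, and every $f_t(\cdot,\xi)$ is concave and continuous.

\noindent\textbf{(A2)} The set $\Xi\subseteq\R^m$ is nonempty, closed and convex.

\noindent\textbf{(A3)} We are given a norm $\|\cdot\|$ on $\R^m$, a radius $\delta>0$, and samples $\zeta^1,\dots,\zeta^N\in\Xi$ with empirical distribution $\widehat\PP$, and
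\[
\mathcal P=\{\PP:\PP(\Xi)=1,\ W(\PP,\widehat\PP)\le\delta\},\qquad
W(\PP,\widehat\PP):=\inf_{\mathbb Q}\int\|\xi-\zeta\|\,\mathbb Q(d\xi,d\zeta),
\]
where $\mathbb Q$ ranges over the couplings of $\PP$ and $\widehat\PP$.

\subsection{Literature Review}

The exact reformulation of $Z_D$ under (A1)--(A3) is Theorem~1 of \cite{GW}. It is derived there from Theorem~4.2 of Mohajerin Esfahani and Kuhn \cite{EK}. When that result is unfolded, the derivation consists of three successive dualizations. Duality for a moment problem produces the variables $\lambda$ and $s$ of system \eqref{sys} below. A minimax exchange over the dual norm ball produces $z$. Finally, the inequality $f_t<0$ is replaced by $f_t\le0$, and Lagrangian duality produces $\eta$. Since the conclusion is an equality of sets, the dual infima must also be attained.

Several works simplify or replace the first dualization. In \cite{ZYG}, the authors gave a short proof of Wasserstein duality by applying the Legendre transform twice to the worst-case loss as a function of the radius. In \cite{CKW}, the authors showed that the chance constraint holds exactly when moving mass $\epsilon$ to the unsafe set costs at least $\delta$. They quoted the form of the worst-case distribution for this purpose, and then dualized a linear program. Equivalent distance criteria were deduced from strong duality in \cite{Xie,HCL}, and a conditional version was obtained from mass allocations and linear programming duality in \cite{YJL}. These criteria do not supply $z$ and $\eta$. The shortest earlier route to Theorem~1 that we know is therefore one of these arguments followed by the other two dualizations.

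The worst-case CVaR approximation was reformulated in \cite{HCL}, for bounded constraint functions, and in \cite{GW}. Both proofs combine Wasserstein duality with weak compactness of $\mathcal P$ and the minimax theorem of \cite{SK}. For affine constraints, the authors of \cite{CKW2} interpreted this approximation as another lower bound on the cost of moving mass $\epsilon$.

\subsection{Contributions, Structure, and Notations}

The theorems and the proposition below are those of \cite{GW} and keep their numbers. Our contributions concern the proofs.

1. We prove Theorem~1 without any duality theorem. A solution of the system can be built from the easy half of the criterion of \cite{CKW}, which needs no worst-case distribution. One subgradient then does the work of the minimax exchange, the passage to $f_t\le0$ and the Lagrangian duality. Every variable is constructed, so no question of attainment arises.

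2. We prove the worst-case CVaR reformulation in the same way, at the price of one separating line in the plane.

The ingredients are classical. Lemma~\ref{upper} is weak duality, and Lemma~\ref{sort} is a finite case of the CVaR formula of \cite{RU}, which plays the same role as Lemma~1 in the 2018 preprint of \cite{CKW}. Reading multipliers as subgradients of a perturbed optimal value is the method of \cite[Section~29]{Roc}. The separating line is a form of the concavity argument of \cite{ZYG}. We quote only two facts, and Theorem~1 needs only the first.

\medskip
\noindent\textbf{(F1)} A real-valued convex function on an open convex subset of a Euclidean space has a subgradient at every point \cite[Theorem~23.4]{Roc}.

\noindent\textbf{(F2)} Two disjoint nonempty convex subsets of $\R^2$ are weakly separated by a line \cite[Theorem~11.3]{Roc}.

\medskip
Section~2 proves the exact reformulation, Section~3 treats the CVaR approximation, and Section~4 concludes.

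\medskip
\noindent\textbf{Notation.} We write $[N]=\{1,\dots,N\}$ and $(a)_+=\max\{a,0\}$. The dual norm is $\|\cdot\|_*$, the indicator function of $U$ is $\mathbb I_U$, and $\dist(y,U)=\inf_{\xi\in U}\|y-\xi\|$. We put
\[
\mathcal W:=\Big\{w\in[0,1]^N:\avg w_i=\epsilon\Big\}.
\]
For $w\in[0,1]^N$ and $\xi^1,\dots,\xi^N\in\Xi$, let $\PP_{w,\xi}$ be the distribution obtained from $\widehat\PP$ by moving mass $w_i/N$ from $\zeta^i$ to $\xi^i$ for each $i$. This move defines a coupling, so
\begin{equation}\label{move}
W(\PP_{w,\xi},\widehat\PP)\le\avg w_i\|\xi^i-\zeta^i\|.
\end{equation}

\section{Exact Reformulation}

We begin with two elementary lemmas, one for each inclusion in the theorem.

\begin{lemma}\label{upper}
Let $\lambda\ge0$, and let $\ell:\Xi\to[0,\infty)$ be measurable with $\ell(\xi)\le s_i+\lambda\|\xi-\zeta^i\|$ for all $\xi\in\Xi$ and $i\in[N]$. Then $\E_\PP[\ell]\le\lambda\delta+\avg s_i$ for all $\PP\in\mathcal P$.
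\end{lemma}

\begin{proof}
The function $\varphi(\xi)=\min_i\{s_i+\lambda\|\xi-\zeta^i\|\}$ is $\lambda$-Lipschitz, with $\ell\le\varphi$ and $\varphi(\zeta^i)\le s_i$. Integrate $\ell(\xi)\le\varphi(\zeta)+\lambda\|\xi-\zeta\|$ against a coupling of $\PP$ and $\widehat\PP$, and take the infimum over couplings.
\end{proof}

\begin{lemma}\label{sort}
Suppose that $d_1,\dots,d_N\in\R$ satisfy
\begin{equation}\label{cost}
\avg w_id_i\ge\delta,\qquad\forall w\in\mathcal W.
\end{equation}
Then $\lambda\delta+\avg(1-\lambda d_i)_+\le\epsilon$ for some $\lambda>0$.
\end{lemma}

\begin{proof}
Relabel so that $d_1\le\dots\le d_N$, and let $k=\lceil\epsilon N\rceil$. Take the $w\in\mathcal W$ with $w_i=1$ for $i<k$ and $w_i=0$ for $i>k$. Then
\[
\avg(d_k-d_i)_+=\avg w_i(d_k-d_i)\le\epsilon d_k-\delta.
\]
Hence $d_k>0$, and $\lambda=1/d_k$ has the required property.
\end{proof}

To state the main result, let
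\[
G_{f_t}(z,\eta,x):=\sup_{\xi\in\Xi}\big[z^\top\xi-\eta f_t(x,\xi)\big],\qquad
T(x):=\{t\in[T]:f_t(x,\xi)<0\text{ for some }\xi\in\Xi\}.
\]

\begin{theorem}\label{main}
A point $x\in\R^n$ belongs to $Z_D$ if and only if there exist $\lambda,s,z,\eta$ such that, for all $i\in[N]$,
\begin{subequations}\label{sys}
\begin{align}
&\lambda\delta+\frac1N\sum_{j=1}^N s_j\le\epsilon,\label{sa}\\
&G_{f_t}(z_{it},\eta_{it},x)+1-z_{it}^\top\zeta^i-s_i\le0,\quad\forall t\in T(x),\label{sb}\\
&\|z_{it}\|_*\le\lambda,\quad\eta_{it}\ge0,\quad\forall t\in T(x),\label{sc}\\
&\lambda\ge0,\quad s_i\ge0.\label{sd}
\end{align}
\end{subequations}
\end{theorem}

\begin{proof}
Fix $x$, write $f_t(\xi)$ for $f_t(x,\xi)$, and let $U=\{\xi\in\Xi:\min_tf_t(\xi)<0\}$ be the unsafe set. Then $x\in Z_D$ means that $\PP(U)\le\epsilon$ for all $\PP\in\mathcal P$, and the inequality in \eqref{sb} means that
\begin{equation}\label{point}
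1-\eta_{it}f_t(\xi)\le s_i+z_{it}^\top(\zeta^i-\xi),\qquad\forall\xi\in\Xi.
\end{equation}
The proof has three parts.

\smallskip
\noindent(i) \emph{The system implies $x\in Z_D$.} If $\xi\in U$, then $f_t(\xi)<0$ for some $t\in T(x)$, and \eqref{point} gives $1\le s_i+\lambda\|\xi-\zeta^i\|$ for every $i$. So Lemma~\ref{upper} applies to $\ell=\mathbb I_U$, and \eqref{sa} gives $\PP(U)\le\epsilon$ for all $\PP\in\mathcal P$.

\smallskip
\noindent(ii) \emph{Construction of $\lambda$ and $s$.} Let $x\in Z_D$. If $U$ is empty, then so is $T(x)$, and we take $\lambda=0$ and $s=0$. Otherwise put $d_i=\dist(\zeta^i,U)$. Suppose that some $w\in\mathcal W$ violates \eqref{cost}. As $\epsilon<1$, we can increase one $w_i$ slightly within $[0,1]$, and pick points $\xi^i\in U$ with $\|\xi^i-\zeta^i\|$ close to $d_i$, so that
\[
\avg w_i>\epsilon\qquad\text{and}\qquad\avg w_i\|\xi^i-\zeta^i\|<\delta.
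\]
Then $\PP_{w,\xi}(U)>\epsilon$, while $\PP_{w,\xi}\in\mathcal P$ by \eqref{move}, a contradiction. Thus \eqref{cost} holds, and Lemma~\ref{sort} gives $\lambda>0$ such that \eqref{sa} and \eqref{sd} hold with $s_i=(1-\lambda d_i)_+$.

\smallskip
\noindent(iii) \emph{Construction of $z$ and $\eta$.} Fix $i\in[N]$ and $t\in T(x)$, and consider
\[
D(y,r):=\inf\{\|y-\xi\|:\xi\in\Xi,\ f_t(\xi)<r\},\qquad y\in\R^m,\quad r>\inf_\Xi f_t.
\]
This function is finite. It is convex because the objective and the constraints are jointly convex in $(y,r,\xi)$. Its domain is open and convex, and contains $(\zeta^i,0)$ because $t\in T(x)$. By (F1) it has a subgradient $(g,-\theta)$ at that point:
\[
D(y,r)\ge D(\zeta^i,0)+g^\top(y-\zeta^i)-\theta r.
\]
Since $D$ is $1$-Lipschitz in $y$ and nonincreasing in $r$, we have $\|g\|_*\le1$ and $\theta\ge0$. Now $D(\zeta^i,0)\ge d_i$, and $D(\xi,r)=0$ whenever $\xi\in\Xi$ and $r>f_t(\xi)$. Taking $y=\xi$ and letting $r\downarrow f_t(\xi)$, we obtain
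\begin{equation}\label{key}
d_i-\theta f_t(\xi)\le g^\top(\zeta^i-\xi),\qquad\forall\xi\in\Xi.
\end{equation}
Multiply by $\lambda$ and add $1-\lambda d_i\le s_i$. The result is \eqref{point} with $z_{it}=\lambda g$ and $\eta_{it}=\lambda\theta$, and these satisfy \eqref{sc}.
\end{proof}

\begin{remark}
The proof identifies the variables. When $U\ne\emptyset$, the number $1/\lambda$ is the $\lceil\epsilon N\rceil$-th smallest distance from a sample to $U$, and $(z_{it},-\eta_{it})/\lambda$ is a slope of the distance to $\{f_t<r\}$ at $(\zeta^i,0)$. Continuity of $f_t$ and closedness of $\Xi$ serve only to ensure measurability.
\end{remark}

\begin{remark}
Some fact of the strength of (F1) is unavoidable, since Theorem~\ref{main} contains the strict separation of a point $\zeta^1$ from a nonempty closed convex set $C\not\ni\zeta^1$. Take $N=T=1$, $\Xi=\R^m$, $\rho=\frac12\dist(\zeta^1,C)$, $f_1=\dist(\cdot,C)-\rho$ and $\delta=\epsilon\rho$. The chance constraint holds by Lemma~\ref{upper} with $\lambda=1/\rho$ and $s_1=0$. Any solution of \eqref{sys} satisfies $z_{11}^\top(\zeta^1-\xi)\ge1-\epsilon$ on $C$.
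\end{remark}

\section{The Worst-Case CVaR Approximation}

For a measurable loss $L:\Xi\to\R$, let $\CVaR^\PP_{1-\epsilon}(L)=\inf_{\beta\in\R}\{\beta+\epsilon^{-1}\E_\PP[(L-\beta)_+]\}$, as in \cite{RU}. The approximation of $Z_D$ studied in \cite{GW} is the set $Z_C$ of all $x$ for which there exist $\alpha_1,\dots,\alpha_T>0$ with
\begin{equation}\label{cvar}
\sup_{\PP\in\mathcal P}\CVaR^\PP_{1-\epsilon}(-F)\le0,\qquad\text{where }F(\xi):=\min_{t\in[T]}\alpha_tf_t(x,\xi).
\end{equation}
Let $Z_{C_1}$ be the set of all $x$ with $f_t(x,\xi)\ge0$ for all $t\in[T]$ and $\xi\in\Xi$. Let $Z_{C_2}$ be the set of all $x$ for which \eqref{sys}, with $T(x)$ replaced by $[T]$, has a solution in which $\eta_{it}=\alpha_t$ does not depend on $i$. Such a solution has $\alpha_t>0$ for all $t$. Indeed, if $\alpha_t=0$, then \eqref{point} at $\xi=\zeta^i$ gives $s_i\ge1$ for every $i$, contrary to \eqref{sa}.

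\begin{proposition}\label{union}
We have $Z_C=Z_{C_1}\cup Z_{C_2}$.
\end{proposition}

\begin{proof}
We follow the three parts of the proof of Theorem~\ref{main}, and again suppress $x$.

\smallskip
\noindent(i) If $x\in Z_{C_1}$, then $\beta=0$ shows that \eqref{cvar} holds for any positive $\alpha$. If $x\in Z_{C_2}$, then by \eqref{point} Lemma~\ref{upper} applies to $\ell=(1-F)_+$. So $\E_\PP[(1-F)_+]\le\epsilon$ for all $\PP\in\mathcal P$, and $\beta=-1$ shows that \eqref{cvar} holds.

\smallskip
\noindent(ii) Conversely, assume \eqref{cvar}. Let $K\subseteq\R^2$ be the convex hull of the points
\[
(\kappa,u)=\Big(\avg w_i\|\xi^i-\zeta^i\|,\ \avg w_iF(\xi^i)\Big),\qquad w\in\mathcal W,\quad\xi^1,\dots,\xi^N\in\Xi.
\]
For such a point, $\PP=\PP_{w,\xi}$ satisfies
\[
W(\PP,\widehat\PP)\le\kappa\qquad\text{and}\qquad\E_\PP[(-F-\beta)_+]\ge-u-\epsilon\beta,\quad\forall\beta\in\R,
\]
where the second bound counts only the moved mass. By mixing distributions and their couplings, we get such a $\PP$ for every $(\kappa,u)\in K$. If $\kappa<\delta$, then $\PP\in\mathcal P$, and so $-u\le\epsilon\CVaR^\PP_{1-\epsilon}(-F)\le0$. Thus $K$ misses the quadrant $\{\kappa<\delta,\ u<0\}$, and (F2) gives $\mu,\nu\ge0$, not both zero, with
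\[
\mu\kappa+\nu u\ge\mu\delta,\qquad\forall(\kappa,u)\in K.
\]
The choice $\xi^i=\zeta^i$ has $\kappa=0$, which forces $\nu>0$.

Case 1: $\mu=0$. Taking all the $\xi^i$ equal shows that $F\ge0$ on $\Xi$, so $x\in Z_{C_1}$.

Case 2: $\mu>0$. After multiplying $\alpha$, and hence $F$, by $\nu/\mu$, we have
\[
\avg w_i\big[\|\xi^i-\zeta^i\|+F(\xi^i)\big]\ge\delta,\qquad\forall w\in\mathcal W,\quad\forall\xi^1,\dots,\xi^N\in\Xi.
\]
Put $d_i=\inf_{\xi\in\Xi}[\|\xi-\zeta^i\|+F(\xi)]$. These numbers are finite, as $w=(\epsilon,\dots,\epsilon)$ shows, and they satisfy \eqref{cost}. Lemma~\ref{sort} gives $\lambda>0$ such that \eqref{sa} and \eqref{sd} hold with $s_i=(1-\lambda d_i)_+$.

\smallskip
\noindent(iii) To finish Case 2, fix $i\in[N]$ and $t\in[T]$, and let $H(y)=\inf_{\xi\in\Xi}[\|y-\xi\|+\alpha_tf_t(\xi)]$. We have $H(\zeta^i)\ge d_i$, so $H$ is finite, convex and $1$-Lipschitz on $\R^m$. By (F1) it has a subgradient $g$ at $\zeta^i$, and $\|g\|_*\le1$. For $\xi\in\Xi$,
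\[
\alpha_tf_t(\xi)\ge H(\xi)\ge d_i+g^\top(\xi-\zeta^i).
\]
This is \eqref{key} with $\theta=\alpha_t$. As before, $z_{it}=\lambda g$ and $\eta_{it}=\lambda\alpha_t$ complete the solution, so $x\in Z_{C_2}$.
\end{proof}

\begin{remark}
The minimax theorem quoted in \cite[Lemma~3]{GW} assumes an integrand bounded on $\Xi$. The proof above needs no such bound, so it covers, for example, affine constraints on $\Xi=\R^m$.
\end{remark}

The other two theorems of \cite{GW} follow by the changes of variables used there. We include them for completeness.

\begin{theorem}
Let $\tilde Z_{C_2}$ be the set of all $x$ for which there exist $v_{it}\in\R^m$, $q_{it}\ge0$ and $\gamma_t>0$ such that, for all $i\in[N]$ and $t\in[T]$,
\[
\delta\|v_{it}\|_*+\frac1N\sum_{j=1}^Nq_{jt}\le\epsilon\gamma_t,\qquad
G_{f_t}(v_{it},1,x)+\gamma_t-v_{it}^\top\zeta^i-q_{it}\le0.
\]
Then $\tilde Z_{C_2}$ is convex and contains $Z_{C_2}$. The two sets coincide if $T=1$.
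\end{theorem}

\begin{proof}
By (A1), $G_{f_t}(v,1,x)$ is a supremum of convex functions of $(v,x)$, so $\tilde Z_{C_2}$ is a projection of a convex set. For $x\in Z_{C_2}$, take $(v_{it},q_{it},\gamma_t)=(z_{it},s_i,1)/\alpha_t$. If $T=1$, this substitution can be reversed, with $\lambda=\max_i\|z_{i1}\|_*$.
\end{proof}

\begin{theorem}
Let $S\subseteq\{0,1\}^n$ and $f_t(x,\xi)=(A^tx+a^t)^\top\xi+(b^t)^\top x+h^t$. Suppose that for each $x\in S\cap Z_{C_2}$ the system defining $Z_{C_2}$ has a solution with $\alpha_t\le M_t$ for all $t$. In that system, replace each product $\alpha_tx$ by a new variable $y^t$, and add the McCormick inequalities \cite{McC}
\[
0\le y^t_r\le M_tx_r,\qquad\alpha_t-M_t(1-x_r)\le y^t_r\le\alpha_t,\qquad\forall r\in[n],\ \forall t\in[T].
\]
The set $\hat Z_{C_2}$ of all $x$ for which the new system is solvable is convex, and $S\cap\hat Z_{C_2}=S\cap Z_{C_2}\subseteq S\cap Z_D$.
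\end{theorem}

\begin{proof}
After the replacement, $G_{f_t}$ is a supremum of linear functions of $(z_{it},\alpha_t,y^t)$, which gives convexity. For binary $x$, the added inequalities say precisely that $y^t=\alpha_tx$ and $0\le\alpha_t\le M_t$, which gives the equality. The inclusion follows from Theorem~\ref{main}.
\end{proof}

\section{Conclusion}

In this paper, we proved the exact reformulation of Gu and Wang under its original assumptions. One inclusion is an integration against a coupling. The other follows by sorting $N$ distances and taking a subgradient of the distance to a sublevel set. With one additional separation in the plane, the same steps describe the worst-case CVaR approximation.

\renewcommand{\refname}{Reference}
\end{document}
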